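# LOWER BOUNDS FOR THRESHOLD-BASED GLOBAL GRAPH CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The threshold-based global curvature of a graph is the set of curvatures at which the graph is best reproduced by joining embedded nodes at distance at most one. We prove three lower bounds for it in every fixed dimension $d\ge2$. First, for any sufficiently negative $c_0$, a graph with $O(\log|c_0|)$ nodes can force the curvature to within a constant factor of $c_0$, and this size is optimal up to a constant. In the plane, this disproves a recent conjecture that disk radii beyond $\Theta(\log n)$ do not change the class of hyperbolic uniform disk graphs. Second, for zero-one loss, it is NP-hard to approximate any optimal curvature of an $n$-node graph within a factor $2^{n^{1-\varepsilon}}$. Third, for the same loss, estimators based on neighborhoods of bounded radius err by a factor $2^{\Omega(n)}$ on some graphs of bounded degree.

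## 1 INTRODUCTION

Before a graph is embedded in a space of constant curvature, the curvature has to be chosen. Prokhorenkova et al. (2020) call the best choice the *global graph curvature* and ask whether it can be estimated without computing an embedding. For threshold-based losses, their examples are encouraging. In the plane, a star with $n$ leaves needs curvature of order $-\log^2n$, and this order suffices for every tree on $n$ nodes. They observe that Ollivier and Forman curvatures are poor predictors, propose an estimator based on volume growth, and leave the estimation problem open.

In this paper, we determine how far these results can be extended to arbitrary graphs. We show that the worst-case magnitude of the curvature is $2^{\Theta(n)}$ in fixed dimension. Moreover, a graph may accept only a constant-factor window of curvatures at this scale, so choosing a very negative value does not solve the problem.

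We then turn to estimation under zero-one loss. Unless P = NP, every polynomial-time estimator misses all optimal curvatures of some graphs by an almost exponential factor. For local estimators, including the three named above, the factor is exponential and no complexity assumption is needed.

All our statements concern the worst case, and their constants depend on the dimension. We make no claim about distortion-based curvature.

## 2 BACKGROUND AND RELATED WORK

**Graph embeddings** Let $f$ map the nodes of $G$ to the $d$-dimensional spherical, Euclidean or hyperbolic space of curvature $c$. Joining the pairs at distance at most 1 gives a graph $G'$. We call $f$ *perfect* if $G'=G$. A *threshold-based* loss depends only on $G$ and $G'$ and is smallest exactly when they coincide. The *zero-one* loss is proportional to the number of pairs on which they differ.

**Hyperbolic ball graphs** For $c<0$, a perfect embedding represents $G$ by balls of radius $\sqrt{-c}/2$ in curvature $-1$. Stars need radius $\Omega(\log n)$, and we know of no earlier example that needs more. Bläsius et al. (2026a, Section 3.3) conjecture that, in the plane, increasing the radius beyond $\Theta(\log n)$ does not change the class of representable graphs. Bläsius et al. (2026b) give a graph whose feasible radii in the plane do not form an interval. They also prove that increasing the radius costs at most one dimension. Bieker et al. (2023) show that recognizing hyperbolic uniform disk graphs is $\exists\mathbb R$-complete, which concerns the existence of a radius rather than its size.

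**Powers of trees** Leaf powers are the analogue of ball graphs in trees. Høgemo (2024) shows that they can require an exponentially large integer threshold, and Dupré la Tour et al. (2025) show that recognizing them is NP-complete. Our clamps (Appendix B) use Høgemo's idea of comparing two balls on a side branch of a caterpillar. Our signed intervals come from the theory of co-threshold tolerance graphs (Monma et al., 1988; Bergougnoux et al., 2022). Arguments in trees do not suffice here. Hyperbolic space obeys the four-point condition only approximately, and a tree model can always be enlarged, so it gives no upper limit on $|c|$.

## 3 GLOBAL GRAPH CURVATURE

### 3.1 DEFINITION

Following Prokhorenkova et al. (2020), let $L_{opt}(G,d,c)$ be the least loss of an embedding of $G$ in dimension $d$ and curvature $c$, and put
$$C_d^{thr}(G)=\arg\min_c L_{opt}(G,d,c).$$
This set is nonempty, since the loss takes finitely many values. If $G$ has a perfect embedding in dimension $d$, it consists of the curvatures that admit one.

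### 3.2 RANGE OF VALUES

**Lower bound** Our first theorem prescribes the curvature with very few nodes (see Appendix C.1 for the proof).

**Theorem 3.1.** *For every $d\ge2$ there is $A=A(d)\ge 2$ with the following property. For every $c_0\le-A$, some connected graph $W$ with at most $A\log|c_0|$ nodes has a perfect embedding in dimension $d$ and curvature $c_0$, and*
$$C_d^{thr}(W)\subseteq[Ac_0,\ c_0/A].$$

For $d=2$, this disproves the conjecture of Bläsius et al. (2026a) in both directions. Graphs on $n$ nodes are still entering the class, and still leaving it, at radius $2^{\Omega(n)}$.

The construction forces a sequence of lengths to grow at least as fast as the Fibonacci numbers, which makes $|c|$ large. Reversing the inequalities gives a long ruler with few nodes that cannot be stretched by more than a constant factor. We use such rulers to tie together two nodes that must be almost twice the threshold apart. This last step uses the exact dimension, as it must by the result of Bläsius et al. (2026b).

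**Upper bound** The size in Theorem 3.1 is optimal up to a factor depending on $d$ (see Appendix C.2).

**Theorem 3.2.** *There is an absolute constant $A_0$ such that, for every $n$-node graph $G$ and every threshold-based loss, $L_{opt}(G,d,c)$ is constant on $c\le-2^{A_0dn}$.*

### 3.3 APPROXIMATIONS

**Efficient estimators** The next theorem is proved in Appendix C.4.

**Theorem 3.3.** *Fix $d\ge2$ and $0<\varepsilon<1$, and use zero-one loss. For connected $n$-node graphs $G$, it is NP-hard to distinguish*
$$C_d^{thr}(G)\subseteq[-n^{\varepsilon},-1]\qquad\text{from}\qquad C_d^{thr}(G)\subseteq\big(-\infty,-2^{n^{1-\varepsilon}}\big].$$

Applying this with $\varepsilon/2$ shows that, unless P = NP, no polynomial-time algorithm always comes within a factor $2^{n^{1-\varepsilon}}$ of some optimal curvature. By Theorem 3.2, the second case cannot occur with an exponent larger than $A_0dn$.

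**Local estimators** Call an estimator *$t$-local* if it depends only on $d$ and on the multiset of rooted subgraphs induced by balls of radius $t$. The average Ollivier and Forman curvatures are 3-local. So is the volume-based estimator with the neighborhood size used by its authors.

**Theorem 3.4.** *Fix $d\ge2$ and $t\ge1$, and use zero-one loss. There are a constant $A'=A'(d,t)$ and, for arbitrarily large $n$, connected $n$-node graphs $G_1,G_2$ of maximum degree at most $A'$ with the same multiset of rooted balls of radius $t$, such that*
$$C_d^{thr}(G_1)\subseteq[-A',-1],\qquad C_d^{thr}(G_2)\subseteq\big(-\infty,-2^{n/A'}\big].$$

A $t$-local estimator gives both graphs the same value, so it errs by a factor $2^{\Omega(n)}$ on one of them. Both graphs consist of pieces that double a length and pieces that reset it, and only the order of the pieces differs (see Appendix C.5).

## 4 CONCLUSION

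In fixed dimension, threshold-based curvature can be exponential in the number of nodes. Under zero-one loss, local statistics cannot approximate it, and neither can polynomial-time algorithms unless P = NP. Useful guarantees for estimators therefore need assumptions on the graph. We leave open whether the factor in the window of Theorem 3.1 can approach 1 at logarithmic size, and whether similar bounds hold for distortion.

## REFERENCES

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

B. Bergougnoux, S. Høgemo, J. A. Telle, and M. Vatshelle. Recognition of linear and star variants of leaf powers is in P. *WG*, 2022.

N. Bieker, T. Bläsius, E. Dohse, and P. Jungeblut. Recognizing unit disk graphs in hyperbolic geometry is $\exists\mathbb R$-complete. arXiv:2301.05550, 2023.

T. Bläsius, E. Dohse, D. Haun, and L. Merker. Product structure and treewidth of hyperbolic uniform disk graphs. arXiv:2603.18997, 2026a.

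T. Bläsius, L. Großkreutz, and J.-P. von der Heydt. Hyperbolic sphericity. arXiv:2610.01336, 2026b.

M. Dupré la Tour, M. Lafond, and N. Ndiaye. Recognizing leaf powers and pairwise compatibility graphs is NP-complete. arXiv:2510.19763, 2025.

S. Høgemo. Lower bounds for leaf rank of leaf powers. arXiv:2402.18245, 2024.

C. McDiarmid and T. Müller. Integer realizations of disk and segment graphs. *J. Combin. Theory Ser. B*, 103, 2013.

C. Monma, B. Reed, and W. Trotter. Threshold tolerance graphs. *J. Graph Theory*, 12, 1988.

B. Nica and J. Špakula. Strong hyperbolicity. *Groups Geom. Dyn.*, 10, 2016.

L. Prokhorenkova, E. Samosvat, and P. van der Hoorn. Global graph curvature. 2020.

## A GEOMETRIC TOOLS

For $c<0$ we rescale to curvature $-1$. We write $D$ for distance, $T=\sqrt{-c}$ for the threshold, and
$$s(u,v)=\tfrac12\big(D(u,v)-T\big).$$
In a perfect embedding, distinct nodes are adjacent exactly when $s\le0$. Constants in $O_d(\cdot)$ depend only on $d$.

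**Four-point inequality** Any four points of a CAT$(-1)$ space satisfy
$$e^{(D(a,b)+D(u,v))/2}\le e^{(D(a,u)+D(b,v))/2}+e^{(D(a,v)+D(b,u))/2}$$
(Nica & Špakula, 2016). Hence
$$s(a,b)+s(u,v)\le\max\{s(a,u)+s(b,v),\ s(a,v)+s(b,u)\}+1.\tag{1}$$

**Fermi coordinates** Fix an axis in the hyperbolic plane. Let $(x,h)$ be the point at signed distance $h$ from the axis whose projection has coordinate $x$. For two points with $\Delta=|x-x'|$,
$$\cosh D=\cosh h\cosh h'\cosh\Delta-\sinh h\sinh h'\ge\tfrac18e^{|h|+|h'|+\Delta}(1-e^{-\Delta})^2.$$
Together with $e^D\ge\cosh D$ and the triangle inequality, this gives, for $\Delta\ge1$,
$$D=\Delta+|h|+|h'|-\theta,\qquad0\le\theta\le3.\tag{2}$$

**Short edges** Put $m=\lceil e^{25(d+3)}\rceil$.

**Lemma A.1.** *If $u$ and $v$ have $m$ pairwise nonadjacent common neighbors, then every perfect embedding in dimension $d$ has $c<0$ and $s(u,v)\le-10$.*

*Proof.* Call the neighbors $a_1,\dots,a_m$. If $c\ge0$, pass to Euclidean or chordal distance, normalized so that the threshold is 1, and put $\psi_{ij}=|a_i-a_j|^2\le4$. If $c<0$, put
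$$\psi_{ij}=\frac{\cosh D(a_i,a_j)-1}{\cosh T-1}\le4e^{D(a_i,a_j)-T},$$
where the inequality uses $D(a_i,a_j)\le2T$.

In both cases, $\psi$ has rank at most $d+3$, zero diagonal, and all other entries greater than 1. Its rows are therefore more than 1 apart in the maximum norm. Comparing volumes in their span gives $m\le(2\max\psi_{ij}+1)^{d+3}$, so some entry exceeds $4e^{22}$. Thus $c<0$ and some $s(a_i,a_j)>11$. By (1), $s(u,v)+s(a_i,a_j)\le1$. ∎

## B GRAPHS OF GAP SYSTEMS

### B.1 CONSTRUCTION

A *gap system* $S$ has positive variables $g_1,\dots,g_K$, viewed as the gaps between markers $0,\dots,K$. A *run* is a nonempty set of consecutive gaps. There are two kinds of constraints.

- A *comparison* of disjoint runs $X,Y$ requires the sum over $X$ to be less than the sum over $Y$.
- A *switch* consists of four consecutive gaps, which we number locally as $g_1,\dots,g_4$ with markers $0,\dots,4$. It requires $g_1<g_2$ or $g_1+g_3<g_4$.

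Switches must be disjoint, and the left run of a comparison must contain no gap of a switch.

An integer solution is *admissible* if $g_1<g_4$ in each switch and, in each comparison, the sum over $X$ exceeds the sum over $Y$ with its gap farthest from $X$ removed. The second condition is automatic when $Y$ is a single gap. We consider only systems with an admissible solution.

Given such a solution, put $P_i=100(g_1+\dots+g_i)$. The *break points* $p_0<\dots<p_{J+1}$ are the integers within distance 8 of some $P_i$. *Cell $i$* is the open interval $(P_{i-1}+8,P_i-8)$.

Each node of the graph $H(S)$ is labeled by a pair of integers $u=[l_u,r_u]$. It is *ordinary* if $l_u\le r_u$ and a *probe* otherwise. Each probe has an ordinary *host* with the same value of $l+r$. Distinct nodes are adjacent when
$$\mu(u,v):=\max\{l_u-r_v,\ l_v-r_u\}\le0,$$
with two exceptions: a probe is adjacent to its host, and two pages (defined next) are never adjacent.

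**Backbone and pages** The nodes $w_j=[p_j,p_{j+1}]$, $0\le j\le J$, form an induced path, the *backbone*. For each $1\le j\le J$ we add $m$ *pages* $[p_j,p_j]$.

**Clamps** An *upper clamp* of an ordinary node $z$ on markers $(a,b)$ consists of
$$u=[P_a-2,P_b],\qquad v=[P_a-4,P_b-2],$$
and a probe $y$ with host $z$ and $r_y=P_a-4$. A *lower clamp* is its mirror image: $u=[P_a,P_b+2]$, $v=[P_a+2,P_b+4]$ and $l_y=P_b+4$.

**Comparisons** Let the runs extend from marker $a$ to $a'$ and from $b'$ to $b$, where $a<a'\le b'<b$. If $X$ is the left run, add $z=[P_{a'}+2,P_{b'}+2]$ with an upper clamp on $(a,b)$. By admissibility, $l_y=P_{b'}+P_{a'}-P_a+8$ lies in cell $b$. Otherwise add $z=[P_{a'}-2,P_{b'}-2]$ with a lower clamp on $(a,b)$. Then $r_y$ lies in cell $a+1$.

**Switches** Put $\beta=P_4-100g_1-8$ and add

- $v^*=[P_1+2,\beta]$ with an upper clamp on $(0,4)$, whose probe is $[P_4-2,P_0-4]$;
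- $u^*=[P_2-2,\beta']$ with a lower clamp on $(1,4)$;
- $z^*=[P_3+2,P_3+2]$ with a probe $y^*$.

The remaining values are as follows.

| Case | $\beta'$ | $y^*$ | $r$ of the probe of $u^*$ |
|---|---|---|---|
| $g_1+g_3<g_4$ | $P_4-50$ | $[P_3+100g_3+7,\ P_2-3]$ | $P_2-56$ |
| otherwise | $\beta-1$ | $[\beta,\ P_3-100(g_4-g_1)+12]$ | $P_2-100g_1-15$ |

In the second case, $g_1<g_2$ and $1\le g_4-g_1\le g_3$. In both cases, therefore, $\beta$, $\beta'$ and $l_{y^*}$ lie in cell 4, the last column lies in cell 2, $l_{y^*}\le\beta$, and $P_2-3\le r_{y^*}<P_3-8$.

It follows that every clamp, and also $(u,v,z,y)=(u^*,v^*,z^*,y^*)$, satisfies
$$y\sim z,\qquad y\sim v,\qquad y\not\sim u.\tag{3}$$

**Lemma B.1.** *The graph $H(S)$ does not depend on the admissible solution.*

*Proof.* Two probes are never adjacent. Every endpoint other than $r_{y^*}$ is a break point or lies in a cell, and $S$ determines which one. Left endpoints of ordinary nodes are break points. So only two kinds of endpoint comparisons can vary.

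The first compares $l_y$, for a probe $y$, with the right endpoint of $u^*$ or $v^*$ in cell 4 of a switch. If $y=y^*$, both adjacencies are fixed by (3). Otherwise $y$ belongs to a comparison whose left run precedes the switch. Then $r_y<P_0$, and $y$ is adjacent to neither node.

The second compares $r_{y^*}$ with the left endpoint of an ordinary node, when that endpoint is in $[P_2-2,P_2+8]$. Ordinary nodes of comparisons start near an end of their left run, so none of them qualifies. This leaves $u^*$, which is covered by (3), and backbone nodes and pages, which end before $l_{y^*}$. ∎

### B.2 FROM SOLUTIONS TO EMBEDDINGS

A *bundle* is a host with its probe, or any other single node. For an admissible solution, let $\omega=\max_u|r_u-l_u|$, and let $M$ bound the number of bundles with a common value of $l+r$.

**Lemma B.2.** *The graph $H(S)$ has a perfect embedding in the hyperbolic plane for every $T\ge24M\omega$.*

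*Proof.* Give the bundles with a common value of $l+r$ distinct indices $\iota\in\{0,\dots,M-1\}$. Put $\lambda=8M$. Let $\delta_u=0$ for pages and $\delta_u=4M$ for other nodes. Place $u$ at
$$x_u=\lambda(l_u+r_u)+4\iota_u,\qquad h_u=T/2-\lambda(r_u-l_u)-\delta_u\ge0.$$
A host and its probe are at distance at most $2\lambda\omega\le2T/3$. Nodes in different bundles have $|x_u-x_v|\ge4$, so (2) gives
$$D(u,v)-T=2\lambda\mu(u,v)+E-\delta_u-\delta_v-\theta,\qquad|E|\le4M-4.\tag{4}$$
This is at least 1 if $\mu\ge1$. It is at most $-4$ if $\mu\le0$ and the nodes are not both pages. Two pages at the same break point have $D-T\ge4-3=1$. ∎

### B.3 FROM EMBEDDINGS TO SOLUTIONS

**Lemma B.3.** *Suppose a graph containing $H(S)$ as an induced subgraph is perfectly embedded in dimension $d$. Then $c<0$, and $S$ has a real solution $\hat g$ with $1\le\hat g_i\le9T$ for all $i$.*

*Proof.* Lemma A.1 gives $c<0$ and $s(w_{j-1},w_j)\le-10$. For every node, define the *coordinates*
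$$\hat l(u)=s(w_0,u),\qquad\hat r(u)=s(w_0,w_J)-s(u,w_J),$$
and put $\sigma=\hat l+\hat r$. By (1), the two largest of $s(u,v)$, $\hat l(u)-\hat r(v)$ and $\hat l(v)-\hat r(u)$ differ by at most 1. This has two consequences.

**(N)** If $u\not\sim v$, then $\hat l(u)>\hat r(v)-1$ or $\hat l(v)>\hat r(u)-1$.

**(E)** If $\sigma(v)-\sigma(u)>1$, then $|s(u,v)-\hat l(v)+\hat r(u)|\le1$. In particular, adjacent nodes with $|\sigma(u)-\sigma(v)|>1$ satisfy both $\hat l(u)\le\hat r(v)+1$ and $\hat l(v)\le\hat r(u)+1$.

*Step 1: the backbone.* Put $q_j=\hat l(w_j)$. Applying (1) to $w_0,w_j,w_{j-1},w_{j+1}$ gives $q_j+9\le\max\{q_{j-1},q_{j+1}\}$. Since $q_0\le q_1$, induction yields $q_{j+1}\ge q_j+9$ for $j\ge1$. Symmetrically, $\hat r(w_j)$ is nondecreasing and grows by at least 9 at each step except possibly the last. So $\sigma(w_j)$ grows by at least 9 at every step, and (E) gives
$$q_{j+1}+9\le\hat r(w_j)\le q_{j+2}+1.$$

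*Step 2: locating endpoints.* Let $u$ be any node off the backbone whose backbone neighbors are exactly $w_i,\dots,w_j$, with $1\le i<j\le J-1$. We claim that $\hat l(u)\le\hat r(w_i)+1$. This is (E), unless $|\sigma(u)-\sigma(w_i)|\le1$. In that case (E) applies to $u$ and $w_{i+1}$ and gives $\hat r(u)\ge q_i+8$, whence $\hat l(u)\le\hat r(w_i)-7$. Symmetrically, $\hat r(u)\ge q_j-1$.

Now apply (N) to $u,w_{i-1}$ and to $u,w_{j+1}$. The bounds just proved exclude one alternative each time, and we obtain
$$q_i+8\le\hat l(u)\le q_{i+2}+2,\qquad q_j-1\le\hat r(u)\le q_{j+1}+1.$$
A left endpoint $p_k$ gives $i=k-1$, and a right endpoint in $[p_k,p_{k+1})$ gives $j=k$. With $Q_k=q_k+5$, the corresponding coordinate lies in either case in
$$[Q_{k-1}+3,\ Q_{k+1}-3].\tag{5}$$
Thus endpoints whose indices $k$ differ by at least 2 have coordinates in the same order, at least 6 apart.

Put $\tau_i=Q_k$, where $p_k=P_i$, and $\hat g_i=\tau_i-\tau_{i-1}$. This is a sum of 17 increments of $q$, each between 9 and $T/2$. So $1\le\hat g_i\le9T$.

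*Step 3: probes.* Consider a quadruple in (3) with $\hat l(v)\le\hat l(u)\le\hat l(z)-2$ and $\hat r(z)+2\le\hat r(u)$. We claim that
$$\hat r(u)<\hat r(v)+2\qquad\text{or}\qquad\sigma(z)\le\hat l(u)+\hat r(v)+3.\tag{6}$$
By (N), $\hat l(y)>\hat r(u)-1$ or $\hat r(y)<\hat l(u)+1$. Hence $\hat l(y)>\hat r(z)+1$ or $\hat l(z)>\hat r(y)+1$, and (E) forces $|\sigma(y)-\sigma(z)|\le1$.

If also $|\sigma(y)-\sigma(v)|\le1$, then $\sigma(z)\le\sigma(v)+2$, which implies (6). Otherwise (E) gives $\hat l(y)\le\hat r(v)+1$, and the two alternatives from (N) give the two alternatives in (6).

*Step 4: constraints.* By (5), Step 3 applies to every upper clamp, and the first alternative in (6) fails. So an upper clamp on $(a,b)$ forces $\sigma(z)<\tau_a+\tau_b$. By mirror symmetry, a lower clamp forces $\sigma(z)>\tau_a+\tau_b$.

In a comparison with $X$ on the left, (5) gives $\sigma(z)>\tau_{a'}+\tau_{b'}$. Therefore $\tau_{a'}-\tau_a<\tau_b-\tau_{b'}$, as required. The other orientation is symmetric.

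In a switch, $\hat l(v^*)\ge\tau_1+3$, $\hat l(u^*)\le\tau_2-3$ and $\sigma(z^*)>2\tau_3$. The two clamps then give
$$\hat r(v^*)<\tau_4-\hat g_1-3,\qquad\hat r(u^*)>\tau_4-\hat g_2+3.$$
By (5), Step 3 also applies to $(u^*,v^*,z^*,y^*)$. The first alternative in (6) gives $\hat g_1<\hat g_2$. The second gives $2\tau_3<\tau_2+\tau_4-\hat g_1$, that is, $\hat g_1+\hat g_3<\hat g_4$. ∎

## C CURVATURE OF THE CONSTRUCTED GRAPHS

### C.1 PROOF OF THEOREM 3.1 (PRESCRIBED CURVATURE)

Let $T_0=\sqrt{-c_0}$ be large in terms of $d$. We place several point configurations in hyperbolic $d$-space and define $W$ as the graph of their union at threshold $T_0$. Thus $W$ has a perfect embedding at $c_0$. We compare this *model* with an arbitrary perfect embedding of $W$ in dimension $d$. The symbols $s$, $T$ and $\hat g$ refer to the latter.

**Fibonacci systems** Let $F_1=F_2=1$ and $F_i=F_{i-1}+F_{i-2}$. Define two systems on $k$ gaps:

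- $S_k^+$ requires $g_{i-2}+g_{i-1}<g_i$ and has the admissible solution $g_i=2F_i-1$;
- $S_k^-$ requires $g_i<g_{i-2}+g_{i-1}$ and has the admissible solution $g_i=F_i+1$.

Both have $M=O_d(1)$ and $\omega=O(F_k)$. Choose $k$ with $F_k=\Theta_d(T_0)$ so that Lemma B.2 applies to both at $T_0$. Each graph has $O_d(\log T_0)$ nodes.

Include a copy of $H(S_k^+)$ with one node at the origin. Lemma B.3 gives $c<0$ and $9T\ge\hat g_k\ge F_k$. It remains to force $T=O_d(T_0)$.

**Frame** This part combines Radon's partition argument with the use of bisectors to encode separation, as in McDiarmid & Müller (2013).

Let $\xi_1,\dots,\xi_{d+1}$ be the vertices of a regular simplex in $\mathbb R^d$ centered at $\xi_0=0$. Call $I\subseteq\{0,\dots,d+1\}$ a *cut* if neither $I$ nor its complement is $\emptyset$ or $\{0\}$. The only affine dependence among the $\xi_j$ separates $\xi_0$ from all the others. So each cut has a unit vector $a_I$ and a number $b_I$ such that $\langle a_I,\xi_j\rangle-b_I$ is positive for $j\in I$ and negative otherwise.

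Using the exponential map at the origin, add the points $x_j=\exp(\epsilon\xi_j)$ and $y_I=\exp((T_0+\epsilon b_I)a_I)$. The law of cosines gives, uniformly in $T_0\ge10$,
$$D(x_j,y_I)=T_0-\epsilon(\langle a_I,\xi_j\rangle-b_I)+O_d(\epsilon^2).$$
For a small $\epsilon=\epsilon(d)$, therefore, $y_I\sim x_j$ exactly when $j\in I$. Write $y_i$ for the node of the cut $\{1,\dots,d+1\}\setminus\{i\}$. We claim that
$$s(y_1,y_i)>T/2-1\quad\text{for some }i.\tag{7}$$

Represent the arbitrary embedding on the hyperboloid in $\mathbb R^{d+1}$, with $x_0=(1,0)$. There is a nontrivial relation $\sum_j\alpha_jx_j=0$, and every such relation has coefficients of both signs. Suppose $I=\{j:\alpha_j>0\}$ is a cut. The function $\cosh D(\cdot,y_I)-\cosh D(\cdot,y_{I^c})$ is linear, negative at $x_j$ for $j\in I$, and positive at the other $x_j$. This contradicts the relation.

The same argument applies to $-\alpha$. So in every nontrivial relation, $\alpha_0$ has one sign and all other coefficients have strictly the opposite sign. Hence $x_1,\dots,x_{d+1}$ form a basis. Their spatial parts $e_j$ span $\mathbb R^d$ and satisfy a relation with positive coefficients.

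Let $f_i$ be the spatial part of $y_i$. For $j\notin\{0,i\}$, the node $y_i$ is closer to $x_j$ than to $x_0$, so $\langle f_i,e_j\rangle>0$. Write $-f_1$ as a combination of the $e_j$. By adding a multiple of the positive relation, make all coefficients nonnegative and one of them, say the $i$-th, zero. Then $\langle f_1,f_i\rangle\le0$. Neither $y_1$ nor $y_i$ is adjacent to $x_0$, so $\cosh D(y_1,y_i)>\cosh^2T$. This implies (7).

**Pins** Put $\eta=0.01$. A *pin* with center $o$ is a pair of model points at distance $T_0/2+\eta$ from $o$ in opposite directions. Its two nodes are nonadjacent. For node sets $U,V$, let $\rho(U,V)$ be the maximum of $s(u,v)$ over $u\in U$, $v\in V$. By (1), every pin $\Pi$ satisfies
$$\rho(U,V)\le\rho(U,\Pi)+\rho(\Pi,V)+1.\tag{8}$$

Two pins are *linked* if all four pairs between them are adjacent, in which case $\rho\le0$. Consider model points at distances $r,r'\in[T_0/2,T_0/2+2\eta]$ from $o$ that subtend an angle $\phi\le135^\circ$. They are adjacent, because their distance $D$ satisfies
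$$\cosh D=\cosh(r-r')+2\sinh r\sinh r'\sin^2(\phi/2)\le0.45\,e^{T_0}.$$

Two pins with the same center are therefore linked to a common third pin. Take it in a plane containing both, perpendicular to the bisector of their smaller angle. Also, a pin along a line is linked to a pin perpendicular to that line if their centers lie on it at distance at most $\eta$. By alternating these two types, we can join any two pins with centers at distance $\ell$ by a chain of $O(\ell+1)$ linked pins. By (8), the chain forces $\rho\le O(\ell+1)$ between its ends.

**Rulers** Take the embedding of $H(S_k^-)$ from Lemma B.2. For each
$$p\in\{P_0-2,\ P_2+2,\ P_{k-1}+2,\ P_k-2\},$$
add the pin with Fermi coordinates $(2\lambda p,\pm(T_0/2+\eta))$. Computation (4), with $\iota=0$ and $\delta=-\eta$, shows that its nodes have the same backbone neighbors as a page at $p$. So (5) holds for both of their coordinates.

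The centers of the first two pins are at distance $O_d(1)$. Join these pins by a chain. By (5) and (E), their value of $\rho$ is at least $\hat g_1+\hat g_2$. Therefore
$$\hat g_k\le F_k(\hat g_1+\hat g_2)=O_d(T_0).$$
Call the last two pins *terminals*. Again by (5) and (E), their value of $\rho$ is at most $\hat g_k$.

This configuration is a *ruler*. It has $O_d(\log T_0)$ nodes, its terminal centers are at a distance $\ell_0=\Theta_d(T_0)$ in the model, and it forces $\rho\le O_d(T_0)$ between its terminals.

**Assembly** Add a pin centered at the origin and one centered at each $y_i$. Both nodes of the latter are adjacent to $y_i$. Join the origin to each $y_i$ by a broken line with $O_d(1)$ segments of length exactly $\ell_0$. To do so, follow the geodesic until at most $2\ell_0$ remains, and finish with the legs of an isosceles triangle.

Place a ruler on every segment, with its terminal centers at the endpoints, and join consecutive pins with a common center by chains. Repeated use of (8) gives $s(y_1,y_i)\le O_d(T_0)$ for all $i$. By (7), $T=O_d(T_0)$. The graph is connected and has $O_d(\log T_0)$ nodes. ∎

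**Computing the graph** Every adjacency and nonadjacency used above holds in the model with a slack bounded below in terms of $d$. All points lie within $O_d(T_0)$ of the origin and are given by explicit elementary formulas. We may therefore round them to distinct rational points of the Poincaré ball with $O_d(T_0)$ bits, and we denote the resulting graph by $W(T_0)$. If $T_0$ is an integer multiple of $\ln2$, adjacency is a comparison of rational numbers. In that case $W(T_0)$ is computable in time polynomial in $T_0$.

### C.2 PROOF OF THEOREM 3.2 (UPPER BOUND)

We use the following case of quantifier elimination (Basu et al., 2006, Theorem 14.16). Consider an existential formula over the reals with one free and $k$ quantified variables, whose polynomials have degree at most 2 and bounded integer coefficients. It is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit size $2^{O(k)}$.

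In the hyperboloid model, perfect embeddability of an $n$-node graph is such a formula, with free variable $\cosh T$ and $k=(d+1)n$. By Cauchy's bound, the resulting nonzero polynomials have no root beyond $2^{2^{O(dn)}}$. So the family of perfectly embeddable $n$-node graphs is the same for all $T\ge2^{O(dn)}$. This family determines $L_{opt}$. ∎

### C.3 COMBINING THE TWO CONSTRUCTIONS

Let $W=W(T_0)$ with $T_0^2\ge A$, and put $N=|V(W)|^2$. Let $S^N$ consist of $N$ consecutive copies of $S$, separated by single unconstrained gaps. Let $b$ be a node of $W$ farthest from the origin in its model. Define $G(S,T_0)$ as the disjoint union of $H(S^N)$ and $W$, together with a node $z$ adjacent to $w_0$ and $b$. This graph is connected.

**Lemma C.1.** *Let $G=G(S,T_0)$ and use zero-one loss.*

*(a) If $S^N$ has an admissible solution with $24M\omega\le T_0$, then $C_d^{thr}(G)\subseteq[-AT_0^2,-1]$.*

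*(b) If every real solution of $S$ with all gaps at least 1 has a gap at least $\Gamma>0$, then $C_d^{thr}(G)\subseteq(-\infty,-\Gamma^2/81]$.*

*Proof.* (a) Embed $H(S^N)$ by Lemma B.2 and put $z$ at $(2\lambda p_0-T_0/2,0)$. By (2),
$$D(z,u)-T_0=2\lambda(l_u-p_0)+4\iota_u-\delta_u-\theta,$$
so $w_0$ is the only neighbor of $z$ in $H(S^N)$.

Move the model of $W$ so that its origin $o$, the node $b$ and $z$ lie on the axis from left to right, with $D(b,z)=T_0$. The model lies in the ball of radius $D(o,b)$ about $o$, so only $b$ is within $T_0$ of $z$. All nodes of $H(S^N)$ are farther from $o$ than $z$ is, so none is within $T_0$ of $W$. The embedding is perfect, and Theorem 3.1 gives the claim.

(b) At a sufficiently negative curvature, embed $H(S^N)$ perfectly and place all other nodes far apart. This misclassifies fewer than $N$ pairs. On the other hand, $H(S^N)$ contains $N$ disjoint induced copies of $H(S)$. If $c>-\Gamma^2/81$, each copy contains a misclassified pair by Lemma B.3. ∎

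### C.4 PROOF OF THEOREM 3.3 (EFFICIENT ESTIMATORS)

Let $\varphi$ be a 3-CNF formula with $\nu$ variables and clauses in total, where $\nu$ is large. Put $k=\nu^{\lceil5/\varepsilon\rceil}$. Introduce gaps $\gamma_1,\dots,\gamma_{k+1}$.

At each level $j\le k$, give every variable of $\varphi$ a switch with the additional inequalities
$$g_2<\gamma_{j+1},\qquad g_4<g_1+\gamma_{j+1}.$$
Its gaps $g_1$ and $g_3$ represent the positive and the negative literal. For each clause, require the sum of its three literal gaps at level $j$ to exceed $6\gamma_j$.

**Conversion to a gap system** Each additional inequality compares two sums with at most nine terms in total, counted with repetition. Give it a new block of consecutive gaps, with one copy of each term and the smaller side first. Require each copy on the smaller side to exceed its original, and each copy on the larger side to be less than its original. Then compare the two runs of copies. These comparisons imply the inequality.

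Arrange the levels in order. Level $j$ consists of $\gamma_j$, then its blocks, then its switches, and $\gamma_{k+1}$ comes last. No left run contains a gap of a switch, so we obtain a gap system $S$.

Any positive integer solution of the original constraints with $g_1<g_4$ in each switch yields an admissible solution of $S$. Multiply it by 10 and make each copy differ from its original by 1 in the required direction. Then, in each block, raise one copy on the smaller side until the two runs differ by exactly 1.

**Constructing the graph** For every $\varphi$, the values $\gamma_j=10^j$ and $(g_1,g_2,g_3,g_4)=(3,4,3,4)\gamma_j$ are such a solution. They have $O(k)$ digits, so they let us compute the graph of the system in polynomial time.

**Satisfiable formulas** Put $\gamma_j=3$. Use $(19,2,1,21)$ for true variables and $(1,2,19,3)$ for false ones, and give the separating gaps the value 1. After conversion, all gaps are $O(1)$. Each constraint spans $O(\nu)$ gaps, and each gap is spanned by $O(\nu)$ constraints. Thus $\omega=O(\nu)$ and $M=O_d(\nu)$, for any number of copies. By Lemma B.1, this solution describes the graph already computed.

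Fix a multiple $T_0=\Theta_d(\nu^2)$ of $\ln2$, depending only on $d$ and $\nu$, that is large enough for Lemma C.1(a). The reduction outputs $G=G(S,T_0)$. Its size satisfies $k\le n\le k\nu^2$. If $\varphi$ is satisfiable, then $C_d^{thr}(G)\subseteq[-AT_0^2,-1]$, and $AT_0^2\le\nu^5\le n^\varepsilon$.

**Unsatisfiable formulas** In any real solution, each switch at level $j$ has $g_1<\gamma_{j+1}$ or $g_3<\gamma_{j+1}$. Declare one such literal false for each variable. Some clause then has three false literals, so $6\gamma_j<3\gamma_{j+1}$. Hence $\gamma_{k+1}>2^k\gamma_1$.

By Lemma C.1(b), every optimal curvature is at most $-4^k/81\le-2^k$. Finally, $k\ge n/\nu^2\ge n^{1-\varepsilon}$. ∎

### C.5 PROOF OF THEOREM 3.4 (LOCAL ESTIMATORS)

Describe a system by a word with one letter per gap. At position $i$, the letter $\mathtt a$ requires $g_{i-1}<g_i$, the letter $\mathtt b$ requires $g_{i-2}+g_{i-1}<g_i$, and $\mathtt o$ requires nothing. Let $B$ be a large constant multiple of $t$, and put
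$$S_1=\mathtt{oo}\,\mathtt a^B(\mathtt b\,\mathtt a^B\,\mathtt o\,\mathtt a^B)^k,\qquad S_2=\mathtt{oo}\,\mathtt a^B(\mathtt b\,\mathtt a^B)^k(\mathtt o\,\mathtt a^B)^k.$$
Giving each gap in turn its least allowed positive integer value produces admissible solutions. For $S_1$, all gaps are $O(B)$, so $\omega=O(t)$ and $M=O_d(1)$. Choose $T_0=O_d(t)$ large enough for Lemma C.1(a), and put $G_i=G(S_i,T_0)$.

Both graphs have the same number $n=\Theta_{d,t}(k)$ of nodes and have degrees $O_{d,t}(1)$. Lemma C.1(a) gives the claim for $G_1$. In a real solution of $S_2$ with all gaps at least 1, the first $\mathtt b$-gap exceeds 2, and each later one exceeds twice the previous one. Lemma C.1(b) with $\Gamma=2^k$ gives the claim for $G_2$.

It remains to compare the balls. Each node of $H(S_i^N)$ extends over a bounded number of gaps, and adjacent nodes extend over overlapping ranges. By Lemma B.1, applied to the subsystem on a window of gaps, a ball of radius $t$ is determined by the letters within $O(t)$ positions of its root and by any end of the word in that range.

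The words $S_1^N$ and $S_2^N$ consist of blocks $\mathtt a^B$ separated by the same multiset of separators. So they have the same subwords of length at most $B$, with multiplicities. They also begin and end alike, and the same graph $W$ is attached at the beginning. The multisets of rooted balls therefore coincide. ∎
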